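# On k-Modal Partitions of Permutations into Few Parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $p$, one can decide in polynomial time whether a permutation of length $n$ has a partition into $p$ subsequences which are $k$-modal. We ask whether the degree of the polynomial has to grow with $p$, and find that this depends on $k$. If $k$ is part of the input, the problem is XNLP-complete with parameter $p$, and under the Exponential Time Hypothesis it has no $f(p)\,n^{o(p)}$ algorithm. On the other hand, with $N=p(k+1)$, a one-pass dynamic program solves it in time $(2N)^{O(pN)}\,n$, and the yes-instances are characterized by forbidden patterns of length $(2N)^{O(pN)}$. Finally, we find covers by $N$ monotone subsequences, subject to prescribed comparisons between their endpoints, in time $2^{O(N^8)}n^2+O(n^4)$. This applies to unimodec partitions, to parts of mixed types, and to merges of monotone grid classes.

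**Keywords:** $k$-modal sequence; unimodec sequence; fixed-parameter algorithm; XNLP-completeness; forbidden pattern; cocoloring

**MSC (2020):** 05A05, 68Q27, 90C27, 90C39

## 1 Introduction

We are given a permutation $S$ of length $n$ and wish to split it into $p$ subsequences, each of which changes direction at most $k$ times. Minimizing $p$ is $\mathcal{NP}$-hard for $k=0$ [15]. Di Stefano, Krause, Lübbecke, and Zimmermann [6] prove the same for every fixed $k$ and for the related unimodec sequences. They compute optimal partitions by mixed integer programming.

For monotone parts, the case of small $p$ has been studied in depth. Brandstädt and Kratsch [4] give an $n^{O(p)}$ algorithm. Heggernes, Kratsch, Lokshtanov, Raman, and Saurabh [10] remove $p$ from the exponent of $n$ and obtain time $2^{O(p^2\log p)}n^{O(1)}$. Kézdy, Snevily, and Wang [13] show that finitely many forbidden patterns describe the yes-instances, and Feder and Hell [7] bound their length by $p^{O(p^2)}$, see also [16]. Searching for these patterns with the algorithm of Guillemot and Marx [9] takes linear time, but the resulting bound is doubly exponential in $p$.

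For $k\ge1$ we know of no exact algorithm which improves on the $n^{O(p)}$ dynamic program that remembers the end of every part. Jelínek, Opler, and Valtr [12] develop such programs for general merges of permutation classes. Does the exponent have to grow with $p$ once the parts are allowed to turn? This question appears not to have been considered.

**Our Contribution.** Under the Exponential Time Hypothesis (ETH), the exponent has to grow linearly when $k$ is unbounded (Theorem 3). It need not grow at all when $k$ is bounded: the problem is then solvable in time $2^{O(p^2\log p)}n$ (Theorem 7). This keeps the dependence on $p$ of [10], extends it to every fixed $k$, and makes the dependence on $n$ linear. The decision version needs one pass over $S$ and stores a number of elements independent of $n$. The same argument extends the forbidden pattern theorem of [7, 13] to every $k$ (Corollary 8). By a different method we obtain a fixed-parameter algorithm for any arrangement of monotone pieces which is specified by comparing their endpoints. The parameter is the number of pieces (Theorem 12).

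**Motivation.** In the shunting application of [6], the elements are rail cars and the parts are tracks. A yard has few tracks and handles many cars, so $p$ is the natural parameter. Its tracks may also differ in how they can be entered and left, which leads to the mixed problems of Section 5.

## 2 Preliminaries

Let $S=[s_1,\dots,s_n]$ be a permutation of $\{1,\dots,n\}$. We view $s_i$ as a point with *position* $i$ and *value* $s_i$.

A sequence is *upper $k$-modal* if it is a concatenation of $k+1$ possibly empty *pieces* which are alternately increasing and decreasing, the first one increasing. If the first piece is decreasing, it is *lower $k$-modal*. It is *$k$-modal* if it is one or the other, that is, if it has at most $k$ internal extrema. *Unimodal* means 1-modal. A sequence is *unimodec* if it can be covered by a decreasing and an upper unimodal sequence which both start with its first element.

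Given $S$, $p$, and $k$, the problems $k$-MODAL and UPPER $k$-MODAL ask for a partition of $S$ into $p$ possibly empty subsequences of the respective type. We call these *tracks*.

The class XNLP consists of the problems with parameter $p$ which are solvable nondeterministically in time $f(p)n^{O(1)}$ and, simultaneously, space $f(p)\log n$. An XNLP-hard problem is W[$t$]-hard for all $t$ [3].

**Relations to Patience Sorting.** Suppose that $\ell$ tracks are to be upper and $m=p-\ell$ are to be lower $k$-modal. In total there are $N=p(k+1)$ pieces, of which
$$K^+=\ell\lceil (k+1)/2\rceil+m\lfloor (k+1)/2\rfloor$$
are increasing and $K^-=N-K^+$ are decreasing.

A *signing* declares each element to be *up* or *down*. The *key* of $s_i$ is $c_i=s_i$ if it is up, and $c_i=2n+1-s_i$ if it is down. Put $\omega(c,c')=1$ if $c>c'$, and $\omega(c,c')=1-p$ otherwise. A signing is *feasible* if there are integer *levels* $h(i)$ with
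$$h(j)\ge h(i)+\omega(c_i,c_j)\quad\text{for all } i<j, \tag{1}$$
$$1\le h(i)\le K^+ \ \text{ if $s_i$ is up},\qquad 1-m\le h(i)\le K^--m\ \text{ if $s_i$ is down}. \tag{2}$$
One may think of patience sorting [1] on the keys, where only the $p$ newest piles accept cards. These notions and the next lemma apply equally to subsequences of $S$. Note that the restriction of a feasible signing is feasible.

**Lemma 1** *A signing is feasible if and only if there is a partition into $\ell$ upper and $m$ lower $k$-modal tracks in which the up elements lie in increasing pieces and the down elements in decreasing pieces. Given the levels, their residues modulo $p$ define such tracks.*

**Proof.** Let levels be given. By (1), the elements of level $a$ have increasing keys. They therefore form an increasing sequence $I_a$ of up elements followed by a decreasing sequence $D_a$ of down elements. Again by (1), they precede all elements of level at least $a+p$. Hence $S$ is partitioned into the subsequences
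$$I_a\,D_a\,I_{a+p}\,D_{a+p}\cdots,\qquad 1-m\le a\le \ell .$$
If $a\ge1$, then (2) allows only the first $k+1$ of these pieces to be nonempty. If $a\le0$, it forces $I_a$ to be empty and allows only the next $k+1$ pieces to be nonempty.

Conversely, let a partition be given. On each track, separate consecutive pieces by *turns* placed at half-integer positions. Among the turns of all tracks before position $t$, let $\alpha(t)$ end an increasing piece and let $\beta(t)$ end a decreasing piece. Exactly $\ell+\beta(t)-\alpha(t)$ tracks are in an increasing piece at $t$, so
$$\beta(t)-m\le\alpha(t)\le\beta(t)+\ell. \tag{3}$$

For an up element $s_j$, let $h(j)$ be the maximum of $\alpha(i)+d$ over all $i\le j$ and all decreasing sequences of $d$ up elements from $s_i$ to $s_j$. These $d$ elements lie in different increasing pieces. The pieces are among the $\ell+\beta(j)$ which begin before $j$, but not among the $\alpha(i)$ which end before $i$. Thus
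$$\alpha(j)+1\le h(j)\le\beta(j)+\ell .$$
For a down element $s_j$, let $h(j)$ be the maximum of $\beta(i)-m+d$ over all increasing sequences of $d$ down elements from some $s_i$ to $s_j$. The same count gives
$$\beta(j)-m+1\le h(j)\le\alpha(j).$$

These bounds imply (2). Together with (3) they show that $\beta(j)-m+1\le h(j)\le\beta(j)+\ell$ for either sign, so $h(j)\ge h(i)+1-p$ whenever $i<j$. Finally, let $i<j$ and $c_i>c_j$. If the signs agree, then $h(j)>h(i)$ by construction. Otherwise $s_i$ is down and $s_j$ is up, and $h(i)\le\alpha(i)\le\alpha(j)<h(j)$. □

## 3 Complexity Results

We reduce from the following problem, which we call TOKENS. There are $r$ tokens. Token $i$ has its own lane of cells $(i,0),\dots,(i,M+1)$, where $M$ is given in unary. The cells $(i,a)$ with $a\le M$ are *safe*. We are given a safe starting cell for each token and sets $C_1,\dots,C_R$ of safe cells. In round $q$ we may *spare* one token, and every other token which stands on a cell of $C_q$ advances by one cell. A play is *winning* if all tokens remain safe, and we ask whether there is a winning play.

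**Lemma 2** *TOKENS is XNLP-hard with parameter $r$. Under ETH, instances of size $L$ cannot be solved in time $f(r)L^{o(r)}$ for any computable $f$.*

**Proof.** Bodlaender, Groenland, Nederlof, and Swennenhuis [3, Section 3.3] show that the following problem, ACCEPTING NNCCM, is XNLP-complete when parameterized by the number of counters. The counters start at 0 and may not exceed a unary bound $M$. A given sequence of checks is performed, and before each check any counters may be increased. The check $(i,a,j,b)$ fails if counter $i$ equals $a$ and counter $j$ equals $b$. The question is whether all checks can be passed.

Add a counter which is constantly $M$. A check with $i=j$ is either vacuous or can be rewritten using this counter, so we assume $i\neq j$. Take one token per counter, starting at the counter's initial value, and turn each check into a round with the set $\{(i,a),(j,b)\}$.

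In a winning play, the token positions after each round pass the corresponding check. Conversely, given a successful computation, we keep every token at or below its counter. If at most one token stands on the set of the round, no token has to advance. If two do, one of them is strictly below its counter, and we spare the other. This proves the first assertion.

Under ETH, cliques of size $q$ cannot be detected in time $f(q)L^{o(q)}$ [5]. Given a graph on $\{0,\dots,M\}$, take tokens $i$ and $i'$ for $1\le i\le q$, all starting at 0. The rounds come in three phases.

1. For each $i$ there are $M$ rounds whose set consists of all safe cells in lanes $i$ and $i'$.
2. For all $i<j$ and all equal or nonadjacent vertices $a,b$ there is a round with the set $\{(i,a),(j,b)\}$.
3. Phase 1 is repeated.

In a winning play, phases 1 and 3 advance $i$ and $i'$ by at least $2M$ cells in total, which is all they can afford. So no token moves in phase 2, and during that phase the tokens $1,\dots,q$ mark a clique. Conversely, given a clique $a_1,\dots,a_q$, move $i$ to $a_i$ and $i'$ to $M-a_i$ in phase 1, and move both to $M$ in phase 3. □

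**Theorem 3** *With $k$ part of the input, $k$-MODAL and UPPER $k$-MODAL are XNLP-complete with parameter $p$. They can be solved in time $n^{O(p)}$, but under ETH not in time $f(p)\,n^{o(p)}$ for any computable $f$.*

**Proof.** We may assume $k\le n$. Scan $S$ and guess a track for each element. For every track, store its last element and the number and direction of its current piece. This takes $O(p\log n)$ bits and proves both upper bounds.

Now take an instance of TOKENS and put $p=r+2$. By adding empty rounds we arrange that $C_1=\emptyset$ and $R\equiv1\pmod p$. Let
$$T=2R,\qquad K=r+T,\qquad k=2K/p-1 .$$
Since $p$ divides $K$, the number $k$ is odd, and $K^+=K^-=K$ for every $\ell$.

Number the cells consecutively by $z=0,1,2,\dots$, lane after lane. A *block* is an increasing sequence of $K+1$ elements with consecutive positions and consecutive values. We compose $S$ of blocks and single points. Each is given a *height*, and values are assigned in order of height, with ties broken by position. From left to right, $S$ consists of the following.

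- The *head* has one block for each token $i=r,\dots,1$. Its height is $4z$, where $z$ is the starting cell of the token.
- The *runs* $t=1,\dots,T$ follow, each arranged in increasing order. Run $t$ has a block of height $4z-3t$ for every cell $z$. If $t=2q-1$, it also has a single *light point* of height $4z-3t+2$ for every $z\in C_q$.
- The *tail* has one block for each token $i=r,\dots,1$. Its height is $4z-3T+1$, where $z$ is the cell $(i,M)$.

This is computable in logarithmic space.

Any play defines a *trace* $g_i(0),\dots,g_i(T)$ of token $i$, in which $g_i(0)$ is its head block and $g_i(t)$ belongs to run $t$. Suppose that the token stands on $z$ before round $q$.

- If it stays, then $g_i(2q-1)$ and $g_i(2q)$ are the blocks of $z$. The height drops twice by 3.
- If it advances, then $g_i(2q-1)$ is the light point of $z$, and $g_i(2q)$ is the block of $z+1$. The height drops twice by 1.

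First assume that $S$ has a partition into $p$ $k$-modal tracks. Take a signing and levels from Lemma 1. The down elements of a block have distinct levels, so there are at most $K$ of them. We may therefore represent every block by one of its up elements.

**Claim.** *In each run at most one light point is down.*

Suppose that run $t$ has two. The head, followed by the first blocks of runs $1,\dots,t$, gives a decreasing sequence of $r+t$ up elements. Its last element has level at least $r+t$. By (1), the first of the two light points has level at least $r+t+1-p=t-1$. The second then has level at least $t$, and the last block of run $t$ has level at least $t+1$. Continue downwards through the last blocks of runs $t+1,\dots,T$ and through the tail. We reach an up element of level at least $T+1+r=K+1$, contradicting (2). This proves the claim.

In round $q$, spare the token whose cell has a down light point in run $2q-1$, if there is one. By the claim, all light points on the traces of this play are up. Suppose that token $i$ ends on $(i,M+1)$. Then $g_i(T)$ lies above the tail block of $i$. The head blocks $r,\dots,i$, followed by $g_i(1),\dots,g_i(T)$ and the tail blocks $i,\dots,1$, give a decreasing sequence of $(r-i+1)+T+i=K+1$ up elements. This contradicts (1) and (2), so the play is winning.

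Conversely, let a winning play be given. In each round, set aside the light point of the spared token's cell, if it exists. Cut the remainder of run $t$ after $g_1(t),\dots,g_r(t)$ into segments $Q(t,0),\dots,Q(t,r)$. For $1\le i\le r$, let $Q(0,i-1)$ be the head block and $Q(T+1,i)$ the tail block of token $i$.

For $1\le t\le T+1$ and $1\le i\le r$, the segment $Q(t-1,i-1)$ ends with $g_i(t-1)$, and $Q(t,i)$ lies above it. Indeed, for $t\le T$ the segment $Q(t,i)$ starts with a block whose height exceeds that of $g_i(t-1)$ by 1 or 3. For $t=T+1$ the assertion holds because the token is safe. Therefore, for each $j=1,\dots,K$, the segments with $r+t-i=j$ concatenate to an increasing sequence $P_j$. It uses only segments with $j-r\le t\le j$.

Append to $P_j$ the point set aside from run $j+1$, if any. Since $C_1=\emptyset$, every point is now used. Each $P_j$ is upper unimodal. It precedes $P_{j+p}$, whose segments have $t\ge j+2$. Concatenating the $P_j$ within each residue class modulo $p$ yields $p$ upper $k$-modal tracks.

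Thus one reduction serves for both problems, and Lemma 2 completes the proof. □

## 4 Optimal Partitions: A Dynamic Program

### 4.1 States

Fix $\ell$ and $m$. For a given signing, the least solution of (1) and of the lower bounds in (2) can be computed from left to right. For keys $1\le c\le 2n$, let $\varphi_0(c)=1$ if $c\le n$, and $\varphi_0(c)=1-m$ otherwise. Then put
$$h(t)=\varphi_{t-1}(c_t),\qquad \varphi_t(c)=\max\{\varphi_{t-1}(c),\ h(t)+\omega(c_t,c)\}. \tag{4}$$
From now on $h$ denotes these levels. The signing is feasible if and only if they obey the upper bounds in (2).

We call the last function computed in (4) the *state* $\varphi^\chi$ of the signing $\chi$. It is a maximum of nonincreasing functions, each of which varies by at most $p$. So it is a nonincreasing step function with at most $p+1$ values, and $O(p)$ numbers describe it. We compare states pointwise.

### 4.2 Counting Minimal States

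We show that only few states are minimal. The idea of repairing one solution along short obstructions until another is reached is taken from the monotone case [7, 10]. Lemma 1 makes it available here. Put
$$\Delta=p^2(2k+1),\qquad b=8p^2N .$$

**Lemma 4** *Two feasible signings of the same sequence differ in at most $\Delta$ elements.*

**Proof.** Take the two partitions given by Lemma 1 and one track from each. Their turns cut the positions into at most $2k+1$ intervals. Within one interval, the common elements on which the signs differ form a sequence which is both increasing and decreasing. So there is at most one such element. Now sum over the $p^2$ pairs of tracks. □

**Lemma 5** *Every signing $\chi$ of a sequence has a set $W(\chi)$ of at most $b$ elements with the following property. If a feasible signing $\chi^*$ of a subsequence containing $W(\chi)$ agrees with $\chi$ on $W(\chi)$, then $\chi$ is feasible and $\varphi^\chi\le\varphi^{\chi^*}$.*

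**Proof.** If $h(j)>\varphi_0(c_j)$, let the predecessor of $j$ be the smallest $i<j$ with $h(j)=h(i)+\omega(c_i,c_j)$. Following predecessors yields the *path* $i_1<\dots<i_e=j$ of $j$, where $h(i_1)=\varphi_0(c_{i_1})$. Every signing which agrees with $\chi$ on this path gives $j$ a level of at least $h(j)$.

Suppose that all elements before $j$ obey (2). If a step of weight $1-p$ leaves $i$, then $i$ is the first element of its level, since an earlier one would have been chosen as the predecessor. As (2) allows at most $N$ different levels, the path has at most $N$ such steps. All other steps have weight 1. Moreover, $h(j)\le N+1$ and $h(i_1)\ge1-p$. Hence $e-1-pN\le N+p$, and so $e\le4pN$.

If $\chi$ is infeasible, let $W(\chi)$ be the path of the first element which violates (2). No feasible signing agrees with $\chi$ on this set.

If $\chi$ is feasible, consider each of the at most $p+1$ values of $\varphi^\chi$ and the largest key $c$ at which it is taken. Unless $\varphi^\chi(c)=\varphi_0(c)$, choose $j$ with $\varphi^\chi(c)=h(j)+\omega(c_j,c)$ and put its path into $W(\chi)$. Then $\varphi^{\chi^*}(c)\ge\varphi^\chi(c)$ at all these keys. Since $\varphi^{\chi^*}$ is nonincreasing, the inequality holds everywhere. Finally, $|W(\chi)|\le(p+1)\cdot 4pN\le b$. □

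**Lemma 6** *Among the states of the feasible signings of a sequence, at most $(b+1)^\Delta$ are minimal.*

**Proof.** If there is a feasible signing, make it the root of a tree of depth $\Delta$. The children of a node $\chi$ are obtained by reversing the sign of one element of $W(\chi)$. The tree has at most $(b+1)^\Delta$ nodes.

Let $\chi^*$ be any feasible signing. Start at the root. As long as the current node $\chi$ differs from $\chi^*$ on $W(\chi)$, pass to a child which corrects one such difference. By Lemma 4 we stop after at most $\Delta$ steps. By Lemma 5 the node reached is feasible and has $\varphi^\chi\le\varphi^{\chi^*}$. So every minimal state occurs in the tree. □

The tree is used only in the analysis. The algorithm just discards states which are not minimal.

**Algorithm: Minimal States**

- *Start with the list $\{\varphi_0\}$.*
- *For $t=1,\dots,n$, apply (4) to every state in the list, with both signs for $s_t$. Discard the results for which $h(t)$ violates (2). Keep one copy of each minimal remaining state.*
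- *Accept if the final list is nonempty.*

**Theorem 7** *With $N=p(k+1)$, the problems $k$-MODAL and UPPER $k$-MODAL can be solved, and a partition found if there is one, in time $(2N)^{O(pN)}\,n$. The decision needs one pass over $S$ and memory for $(2N)^{O(pN)}$ numbers.*

**Proof.** In (4), both $h(t)$ and $\varphi_t$ are monotone in $\varphi_{t-1}$. By induction, the list after step $t$ consists exactly of the minimal states of the feasible signings of $[s_1,\dots,s_t]$. By Lemma 6 its length is at most $F=(b+1)^\Delta=(2N)^{O(pN)}$. One step takes $O(pF^2)$ operations.

With back pointers we recover a feasible signing and its levels, and Lemma 1 gives the tracks. For UPPER $k$-MODAL take $\ell=p$. For $k$-MODAL run the $p+1$ choices of $\ell$ side by side. □

**Corollary 8** *If $S$ has no partition into $p$ (upper) $k$-modal subsequences, then some subsequence of $S$ of length at most $(2N)^{O(pN)}$ has none.*

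**Proof.** Fix $\ell$ and take the shortest prefix of $S$ without a feasible signing. Sign all but its last element feasibly, and sign the last one arbitrarily. From this root, grow the tree of Lemma 6 to depth $\Delta+1$. Let $W$ be the union of the sets $W(\chi)$ over all its nodes.

Suppose that $W$ has a feasible signing. By Lemma 4 it differs from the root in at most $\Delta+1$ elements of $W$. The walk used in Lemma 6 then reaches a feasible signing of the whole prefix, a contradiction. For $k$-MODAL take the union of the sets $W$ over all $\ell$. □

## 5 Optimal Partitions: Tracks of Other Shapes

Lemma 1 redistributes pieces among the tracks, and this uses their common shape. We now give a method which does without it.

A *scheme* of size $N$ prescribes a direction for each of $N$ pieces, together with a set of constraints. Each constraint compares, by $<$ or $\le$, either the positions or the values of two of the $2N$ endpoints of the pieces. A *realization* in $S$ consists of $N$ nonempty, not necessarily disjoint, monotone subsequences which have these directions, satisfy the constraints, and cover $S$.

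We first compute a monotone partition of $S$ with at most 1.71 times the minimum number of parts. This takes time $O(n^{2.5})$ [8]. If it has more than $w=2N$ parts, there is no realization. Otherwise we call its parts *chains*. Let $A$ be the union of the increasing chains and $B$ the union of the decreasing ones. Statements about $A$ carry over to $B$ by vertical reflection.

### 5.1 Slabs

A *drawing* of the scheme consists of endpoints which satisfy the constraints and, for each piece $i$, a weakly monotone integer function $f_i$ of the prescribed direction. The function is defined on the positions from the first endpoint of the piece to the last, and it passes through both endpoints. We require every point of $S$ to lie on the graph of some $f_i$. Every realization extends to a drawing.

**Lemma 9** *If the scheme has a realization, then there are a drawing and a partition of the positions into $O(N^2)$ intervals, called thin and ordinary slabs, with the following properties. A thin slab has one position, and all endpoints lie in thin slabs. On an ordinary slab, the functions of the increasing pieces present there are linearly ordered pointwise, and they cover the points of $A$ in the slab. The same holds for the decreasing pieces and $B$.*

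**Proof.** Among the drawings with given endpoints, maximize $\sum_i i\sum_t f_i(t)$. Let $i<j$ be pieces of the same direction, and suppose that $f_i\le f_j$ at two positions. Between these positions, replace $f_i$ and $f_j$ by their minimum and maximum, respectively. This gives a drawing, and it increases the sum unless nothing changes. Hence the positions with $f_i\le f_j$ form an interval.

Make thin slabs of the ends of all these intervals and of all endpoints. Do the same for the points of $A$ on the graph of a decreasing piece and for the points of $B$ on the graph of an increasing piece. There are at most $Nw$ such points, since a graph meets a chain of the opposite direction at most once. The maximal intervals which remain are the ordinary slabs. □

Within an ordinary slab, covering is governed by a condition of Hall type.

**Lemma 10** *Let $x_1\le\dots\le x_q$ and $y_1\le\dots\le y_q$ lie in $[1,n]$, with $x_i\le y_i$. Put $y_0=0$ and $x_{q+1}=n+1$. A subsequence $Q$ of $S$ splits into $q$ increasing sequences, the $i$th with values in $[x_i,y_i]$, if and only if for all $0\le i<j\le q+1$ it has no decreasing subsequence of $j-i$ points with values in the open interval $(y_i,x_j)$.*

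**Proof.** Values in $(y_i,x_j)$ are available only to the sequences $i+1,\dots,j-1$, so the condition is necessary.

For the converse, let $z$ be an element of $Q$. Let $i(z)$ be the largest $i$ with $y_i<z$, and let $j(z)$ be the smallest $j$ with $x_j>z$. Then $i(z)<j(z)$. Let $\gamma(z)$ be the maximum of $i(z')+d$ over all decreasing sequences of $d$ points of $Q$ from $z$ to some $z'$. Such a sequence has its values in $(y_{i(z')},x_{j(z)})$, so the condition gives $i(z')+d<j(z)$. Thus $i(z)<\gamma(z)<j(z)$, which means that $x_{\gamma(z)}\le z\le y_{\gamma(z)}$. Elements with equal $\gamma$ form an increasing sequence. □

### 5.2 Rectangles

Each condition in Lemma 10 concerns a rectangle $\Gamma=[t,t']\times(y,x)$ whose four sides are unknown. We reduce it to conditions on two sides at a time.

For $u,v\in A$, let $\lambda(u,v)$ be the largest number of points in a decreasing subsequence of $A$ from $u$ to $v$, if there is one. Always $\lambda(u,v)\le w$. Let $E_d$ be the set of pairs with $\lambda(u,v)=d$. Consider two lower and two upper conditions on a pair:
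$$L_1:\ \operatorname{pos}u\ge t,\qquad L_2:\ \operatorname{val}v>y,\qquad U_1:\ \operatorname{val}u<x,\qquad U_2:\ \operatorname{pos}v\le t'.$$
The set $A\cap\Gamma$ contains a decreasing sequence of $d$ points if and only if some pair in $E_d$ satisfies all four. For the forward direction, take the first and the $d$th point of a longest decreasing sequence in $A\cap\Gamma$.

**Lemma 11** *In total time $O(n^4)$ one can partition each $E_d$ into at most $w^4$ classes such that the following holds for every $\Gamma$. The set $A\cap\Gamma$ has no decreasing sequence of $d$ points if and only if, for each class, there are $i,j\in\{1,2\}$ such that no pair of the class satisfies both $L_i$ and $U_j$.*

**Proof.** Sufficiency holds for any partition, so we have to arrange necessity. First group the pairs $(u,v)$ by the chain containing $u$ and the chain containing $v$. Fix one of these at most $w^2$ groups. On an increasing chain, position and value induce the same order. In this order the lower conditions are upward closed and the upper conditions are downward closed.

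Say that $(u,v)$ and $(u',v')$, on both of which $\lambda$ is defined, *cross* if $u<u'$ and $v>v'$. The four points then appear in the order $u,u',v',v$ from left to right, and in the order $u',u,v,v'$ from top to bottom. So a decreasing polygonal line from $u$ to $v$ meets every decreasing polygonal line from $u'$ to $v'$. Exchanging their tails at a meeting point gives
$$\lambda(u,v')+\lambda(u',v)\ \ge\ \lambda(u,v)+\lambda(u',v'). \tag{5}$$
This is the Monge property familiar from sequence comparison [14].

Define two acyclic digraphs on the group. For crossing pairs as above, the first has an arc from $(u,v)$ to $(u',v')$ if $\lambda(u,v')>d$. The second has this arc if $\lambda(u',v)>d$.

Let $(u_1,v_1),(u_2,v_2),\dots$ be a path in the first digraph. For $j\ge2$, applying (5) to $(u_1,v_j)$ and $(u_j,v_{j+1})$ gives $\lambda(u_1,v_{j+1})>\lambda(u_1,v_j)$. For $j=1$ this holds by definition. So the path has at most $w$ vertices. In the second digraph, applying (5) to $(u_j,v_1)$ and $(u_{j+1},v_j)$ gives $\lambda(u_{j+1},v_1)>\lambda(u_j,v_1)$, and the same bound follows.

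Split the group into at most $w^2$ classes according to the lengths of the longest paths which end at a pair in the two digraphs. If two pairs of one class cross, both terms on the left of (5) are at most $d$, and therefore equal to $d$. Pairs which do not cross are comparable componentwise. Hence:

(∗) *The componentwise minimum and maximum of two pairs of one class belong to $E_d$.*

Now suppose that, for all $i$ and $j$, some pair of a given class satisfies $L_i$ and $U_j$. We find a pair with $\lambda\ge d$ which satisfies all four conditions. Let $(u_a,v_a)$ satisfy $L_1$ and $U_1$, and let $(u_b,v_b)$ satisfy $L_2$ and $U_2$. We may assume that neither satisfies all four, so $u_a\ne u_b$ and $v_a\ne v_b$. If the two pairs cross, then $(u_a,v_b)$ will do by (∗).

Suppose that $u_b<u_a$ and $v_b<v_a$. Then $u_b$ violates $L_1$ and $v_a$ violates $U_2$. Let $(u_c,v_c)$ be a pair of the class which satisfies $L_1$ and $U_2$, so that $u_c>u_b$ and $v_c<v_a$.

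- If $v_c\ge v_b$, take the minimum of $(u_a,v_a)$ and $(u_c,v_c)$.
- If $u_c\le u_a$, take the maximum of $(u_b,v_b)$ and $(u_c,v_c)$.
- Otherwise $u_b<u_a<u_c$ and $v_c<v_b<v_a$. By (∗), $\lambda(u_a,v_c)=\lambda(u_b,v_c)=d$. Applying (5) to $(u_b,v_b)$ and $(u_a,v_c)$ gives $\lambda(u_a,v_b)\ge d$, and we take $(u_a,v_b)$.

The remaining case $u_b>u_a$, $v_b>v_a$ follows by reversing the orders of both chains and using a pair which satisfies $L_2$ and $U_1$.

The sets $E_d$ contain at most $n^2$ pairs altogether. So $\lambda$, the digraphs, and their longest paths can be computed in time $O(n^4)$. □

### 5.3 The Algorithm

We now guess enough information to leave only monotone constraints on two variables each. Guillemot and Marx [9] follow a similar plan for pattern matching in unions of monotone sequences. There the pattern only has to occur. Here all of $S$ has to be covered, which is the purpose of Lemmas 9–11.

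**Theorem 12** *Given $S$ and a scheme of size $N$, one can find a realization, or decide that there is none, in time $2^{O(N^8)}n^2+O(n^4)$.*

**Proof.** We enumerate the following data of a drawing as in Lemma 9:

- the number of slabs, which of them are thin, and the thin slabs in which each piece begins and ends;
- for each thin slab, the chain containing its point and a piece covering that point;
- for each ordinary slab, the order of the increasing pieces and the order of the decreasing pieces;
- for each ordinary slab, each of its $O(N^2)$ rectangles from Lemma 10 (for $A$ and for $B$), and each class from Lemma 11, the indices $i$ and $j$.

The last item dominates. It has $4^{O(N^2\cdot N^2\cdot N^4)}=2^{O(N^8)}$ possibilities.

For each choice we introduce integer variables in $[1,n]$ for the first and last position of every slab, and for the values of the functions $f_i$ at these positions. We impose three kinds of constraints.

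(a) The slabs tile $\{1,\dots,n\}$, and thin slabs have one position. The values of each $f_i$ are weakly monotone in the prescribed direction. At both ends of an ordinary slab, the functions are in the chosen order. The endpoints satisfy the scheme.

(b) In a thin slab at position $t$, the point $(t,f_i(t))$ belongs to the chosen chain. This is required for the chosen covering piece and for every piece which begins or ends there.

(c) For each rectangle and each class, every pair of the class violates $L_i$ or $U_j$, where $i$ and $j$ are the chosen indices.

If there is a realization, then Lemmas 9–11 show that some choice gives a solvable system. Conversely, take a solution. By Lemmas 11 and 10, the points of each ordinary slab can be distributed among the pieces, so that each piece receives a monotone sequence between its two values at the ends of the slab. By (b) the points of the thin slabs are covered too. Concatenating over the slabs gives a realization, by (a).

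It remains to solve the system. As in [11], represent an integer variable $X$ by the Boolean variables $[X\ge c]$, with the implications $[X\ge c+1]\Rightarrow[X\ge c]$. The constraints (a) are bounds and inequalities of the form $X\le Y+\text{const}$, and these become clauses with at most two literals. The constraints (c) already are such clauses.

For (b), consider an increasing chain $(t_1,v_1),\dots,(t_e,v_e)$. The point $(X,Y)$ belongs to it if and only if $t_1\le X\le t_e$, $v_1\le Y\le v_e$, and for all $j<e$,
$$(X\le t_j\ \wedge\ Y\le v_j)\ \vee\ (X\ge t_{j+1}\ \wedge\ Y\ge v_{j+1}).$$
Each of these disjunctions distributes into four clauses with two literals. Decreasing chains are symmetric. We obtain a 2-SAT formula of size $N^{O(1)}n^2$, which is solved in linear time [2]. □

A *monotone grid class* is given by a matrix whose entries are "increasing", "decreasing", or "empty". It consists of the permutations which horizontal and vertical lines can cut into cells of these types.

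**Corollary 13** *The following can be decided in time $2^{O(N^8)}n^2+O(n^4)$:*

- *whether $S$ has a partition into $p$ unimodec sequences, where $N=3p$;*
- *whether $S$ has a partition into tracks of individually prescribed types, each unimodec or (upper, lower) $k_i$-modal, where a track contributes 3 or $k_i+1$ to $N$, respectively;*
- *whether $S$ has a partition into one member each of given monotone grid classes, whose matrices have $N$ nonempty entries in total.*

**Proof.** All these types are closed under taking subsequences, so it suffices to find a cover.

An upper or lower $k_i$-modal track is described by $k_i+1$ alternating pieces, each of which starts at the last point of its predecessor. A unimodec track is described by an upper unimodal track and one more decreasing piece with the same first point. For a grid class we take one piece per occupied cell. Comparisons of endpoints then express that the cells are ordered by columns and by rows.

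We enumerate the occupied cells and the initial directions which are not prescribed. This gives at most $2^N$ schemes, and we apply Theorem 12 to each. □

## 6 Conclusions

Neither $k$ nor $p$ alone makes $k$-modal partitioning fixed-parameter tractable, under the usual complexity assumptions. The first is known from [6], and the second is Theorem 3. Together they give a linear time algorithm and finitely many forbidden patterns. Fixed-parameter tractability extends to all shapes described by schemes, with the number of pieces as the parameter.

We leave the following questions open.

- For fixed $p$, the factor in Theorem 7 is $2^{O(k\log k)}$. Can it be lowered to $2^{O(k)}$ while the time stays linear in $n$?
- Can Theorem 12 be brought down to the running time of Theorem 7?
- For which combinations of track types are the partitionable permutations described by finitely many forbidden patterns?
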